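# Learning Continuous-Time Influence from Anonymous Counts with Three Staggered Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence of a set of sources in a diffusion network is a time-varying coverage function. We ask whether it can be learned on *all* source sets, and hence optimized, when the data say how many nodes a cascade reached but not which ones. We prove that it can if the sources of a cascade start at different, recorded times. The result holds for every directed continuous-time independent cascade network whose unknown, edge-specific hazard rates are polynomially bounded in size and variation. The data are polynomially many cascades, each with at most three sources drawn at random from all nodes, random start times, and a single count. A polynomial-time algorithm then approximates the influence of every source set at every deadline in the observation window. When all nodes are counted, this gives a $(1-1/e-\epsilon)$-approximation for influence maximization. We also prove that staggering cannot be dropped. If all sources start together, polynomially many non-adaptive cascades give no constant-factor approximation on the same class of networks, even when every event time is observed.

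## 1 Introduction

Influence functions are learned in order to decide where a campaign should start [2]. Often the only record of a past campaign is its list of sources and the volume of the response. Du, Liang, Balcan and Song [1] introduced time-varying coverage functions for this setting. They represent such a function by a distribution over vectors of *change points*, fit it to anonymous counting processes with random features, and in experiments pass the result to the greedy algorithm for influence maximization.

Their theory leaves two gaps. First, it assumes that the learner already knows the $n$-dimensional distribution of the change points up to a constant factor. Second, it bounds the average error on source sets resembling the training data, as do other learning guarantees for coverage and influence functions [7, 10]. An optimizer searches for exceptional sets, on which such a bound is silent.

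The second gap is a known obstacle. Balkanski, Rubinstein and Singer [4] proved that general coverage functions cannot be maximized within a constant factor from polynomially many samples, whatever the sampling distribution. The closest positive result is due to Balkanski, Immorlica and Singer [5], who obtain a constant factor from final cascade sizes in stochastic block models, under conditions on the communities and the seeds. The guarantees we know for broader classes of networks use the identities of the nodes reached [6, 8, 9].

In this paper we close both gaps for continuous-time independent cascades [3] with regular hazard rates, using one more piece of data: the time at which each source starts. Cascades with at most three staggered sources suffice. The graph may be directed, cyclic, dense or supercritical. The delay laws need not belong to a parametric family, and no incoherence or genericity condition is required. The algorithm returns a network that also predicts how likely each counted node is to be reached, although it never sees the identity of a node that was reached. A lower bound shows that the same task is impossible with simultaneous, non-adaptive sources.

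The key idea is to treat the change points as a counting process in their own right. Fix a target, and let each node "join" at its distance from that target. This process is never observed, but its intensity is linear in its past. The least-squares loss for that intensity involves only three change points at a time, and its coefficients are differences of staggered influence values. We can therefore run the regression without a single sample of the process. The regression may be singular, but only its prediction error matters, and that error controls the whole distribution of the change points.

Several ingredients are borrowed. Searching backwards from a target is standard in influence computation [11, 16]. Additive hazards and their least-squares estimation go back to Aalen [12], and Hawkes processes are fitted by least squares and from low-order moments in [13, 14]. The lower bound uses the moment-matching blocks of [4]. What is new is the reduction from staggered counts to regression on the hidden process, and a network that conceals the blocks although every node can be a source.

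## 2 Time-Varying Coverage Function

We first define influence for sources with individual start times, and then describe its change points.

**Definition.** Let $V$ be a set of $n$ nodes. Each ordered pair $a\ne v$ has an independent delay $D_{av}\in(0,\infty]$, drawn afresh for each cascade. An infinite delay means that the transmission fails. Let $d(s,x)$ be the length of a shortest directed path from $s$ to $x$. Each node has an unknown weight $\omega_x\in[0,1]$. Unit weights count all nodes, and zero weights let the count ignore part of the network.

Fix a horizon $T$. A *schedule* $\sigma$ is a set of pairs $(s,\ell)$, meaning that source $s$ starts at time $T-\ell$. We call $\ell\in[0,T]$ its *lead*. The probability that $x$ is reached by time $T$ and the normalized influence are

$$P_x(\sigma)=\Pr\big[d(s,x)\le \ell\text{ for some }(s,\ell)\in\sigma\big],\qquad F(\sigma)=\frac1n\sum_x\omega_xP_x(\sigma).\tag{1}$$

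If a node appears twice, only its larger lead matters. A pair with a negative lead has no effect and is treated as absent. Equal leads give the time-varying coverage function $f(S,t)=nF(S\times\{t\})$ studied in [1].

**Representation.** For a target $x$, the change points are $\tau_s=d(s,x)$, $s\in V$. Let $Q_x$ be the law of $\tau$, and put $\mu=\frac1n\sum_x\omega_xQ_x$. This measure has mass at most one, and

$$F(\sigma)=\mu\big(\tau_s\le\ell\text{ for some }(s,\ell)\in\sigma\big).\tag{2}$$

The vector $\tau$ determines the target, which is its only zero coordinate. The *history* $\mathcal H_t$ consists of the set $A_t=\{v:\tau_v\le t\}$ and the values of $\tau$ on it.

**Lemma 1.** *Fix the target $x$. Given $\mathcal H_t$, the delays $D_{av}$ with $a\notin A_t$ are independent. Those with $v\in A_t$ have their original laws conditioned on $D_{av}>t-\tau_v$. The others have their original laws.*

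*Proof.* For $B\ni x$, let $\tau^B_v$ be the distance from $v$ to $x$ inside $B$. We claim that $A_t=B$ exactly when

$$\tau_v^B\le t\quad\text{and}\quad D_{av}+\tau^B_v>t\qquad\text{for all }v\in B,\ a\notin B,$$

and that $\tau=\tau^B$ on $B$ in this case. If $A_t=B$, shortest paths from $B$ stay in $B$, and $t<\tau_a\le D_{av}+\tau_v$. Conversely, under the displayed conditions, any path to $x$ that visits a node outside $B$ has length more than $t$ from its last such node onward.

Now condition on the delays inside $B$. This fixes $\tau^B$, and each remaining condition concerns a single delay. The resulting conditional law depends only on $B$ and $\tau^B$. ∎

## 3 Model for Observations

The data are i.i.d. pairs $(\sigma_i,N_i)$, $i=1,\dots,m$, where $N_i$ is one number recorded at time $T$. We require only

$$\mathbb E[N_i\mid\sigma_i]=nF(\sigma_i),\qquad \mathbb E[N_i^2\mid\sigma_i]\le 2n^2.\tag{3}$$

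The total weight reached by a cascade satisfies (3). So does a Poisson count with the same mean, as in the observation model of [1]. Neither event times nor identities are needed, and the learner does not choose the schedules.

## 4 Parametrization

We make one assumption on the delays and one on the schedules.

- **(B1)** For $t\le T$ we have $\Pr[D_{av}>t]=\exp(-\int_0^th_{av})$ with $h_{av}\ge0$. For every $a$,
$$\sum_v\big(\sup h_{av}+\operatorname{var}h_{av}\big)\le\Lambda,$$
where $\operatorname{var}$ is total variation on $[0,T]$ and $\Lambda$ is known.
- **(B2)** For any $r\in\{1,2,3\}$ distinct nodes and intervals $I_1,\dots,I_r\subseteq[0,T]$, the probability that a schedule has exactly these sources, with leads in these intervals, is at least $\gamma\prod_i(|I_i|/T)$.

Our bounds are polynomial in $\kappa=\max\{1,\Lambda T\}$ and $1/\gamma$. Assumption (B1) allows exponential and Rayleigh delays, Weibull delays of shape at least one, incubation periods and failed transmissions, with a different law on each edge. It excludes delays with atoms in $[0,T]$.

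The distribution in (B2) need not be known. For example, draw the number of sources from a fixed power law, as in the experiments of [1], and draw their identities and start times uniformly. Then $\gamma=\Omega(n^{-3})$.

For the upper bound we rescale time so that $T=1$. The sum in (B1) is then at most $\kappa$.

**Lemma 2.** *Each $P_x$, and hence $F$, is $\kappa$-Lipschitz in each lead on $[0,1]$.*

*Proof.* Raising the lead of $a$ from $t$ to $t'$ changes $P_x$ by at most $Q_x(t<\tau_a\le t')$. This is zero for $a=x$. Otherwise, let $\tau'$ be the distances to $x$ after deleting $a$. Then $\tau_a=\min_v(D_{av}+\tau'_v)$, so

$$\Pr[\tau_a>t\mid\tau']=\exp\Big(-\sum_v\int_0^{(t-\tau_v')_+}h_{av}\Big),$$

which is $\kappa$-Lipschitz in $t$. ∎

**Time Discretization.** Divide $[0,1]$ into $J$ steps. Let $X_v=\lceil J\tau_v\rceil$ if $\tau_v\le1$, and $X_v=\infty$ otherwise. Write $y_{aj}=\mathbf 1[X_a=j]$ for the indicator that $a$ joins in step $j$. The hazard that $a$ accumulates in this step through nodes that joined earlier is

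$$\lambda_{aj}=\mathbf 1[X_a\ge j]\sum_{v:X_v<j}\int_{(j-1)/J}^{j/J}h_{av}(s-\tau_v)\,ds\ \in[0,\kappa/J].\tag{4}$$

**Step Function Approximation.** Fix $a$. For $v\ne a$ and $1\le i,j\le J$, define features and a linear predictor by

$$\phi_{vi}(j)=\mathbf 1[X_a\ge j]\,\mathbf 1[X_v\le j-i],\qquad L_{aj}(\alpha)=\frac1J\sum_{v,i}\alpha_{vi}\phi_{vi}(j).$$

The partial sums $g_{av}(i)=\sum_{i'\le i}\alpha_{vi'}$ act as hazard rates, because

$$L_{aj}(\alpha)=\frac1J\mathbf 1[X_a\ge j]\sum_{v:X_v<j}g_{av}(j-X_v).\tag{5}$$

Let $\Omega$ be the polytope of all $\alpha$ with $\|\alpha\|_1\le\kappa$ whose partial sums are nonnegative. The following lemma is proved in Appendix A.

**Lemma 3.** *Under (B1):*

*(a) Given $\mathcal H_{(j-1)/J}$, the law of $(y_{aj})_{a\in V}$ is within total variation $n\kappa^2/J^2$ of that of independent Bernoulli variables with means $1-e^{-\lambda_{aj}}$.*

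*(b) For each $a$ there is $\alpha^*\in\Omega$ such that $\sum_j(L_{aj}(\alpha^*)-\lambda_{aj})^2\le2\kappa^2/J^2$ for every $\tau$.*

## 5 Learning Algorithm

**Least-Squares Estimation.** For each $a$ we would like to regress $y_{aj}$ on the features. The loss is

$$\mathcal L_a(\alpha)=J\int\sum_j\big(L_{aj}^2-2L_{aj}y_{aj}\big)\,d\mu=\alpha^\top G\alpha-2b^\top\alpha,\tag{6}$$

where

$$G=\frac1J\sum_j\int\phi(j)\phi(j)^\top d\mu,\qquad b=\sum_j\int\phi(j)\,y_{aj}\,d\mu .$$

The data contain neither the features nor the responses. They do determine $G$ and $b$.

**Lemma 4.** *Consider the timed sources $\mathsf a=(a,\frac{j-1}J)$, $\mathsf a^+=(a,\frac jJ)$, $\mathsf v=(v,\frac{j-i}J)$ and $\mathsf u=(u,\frac{j-i'}J)$. Then*

$$\int\phi_{vi}(j)\phi_{ui'}(j)\,d\mu=F(\mathsf a,\mathsf v)+F(\mathsf a,\mathsf u)-F(\mathsf a)-F(\mathsf a,\mathsf v,\mathsf u),$$

$$\int\phi_{vi}(j)\,y_{aj}\,d\mu=F(\mathsf a,\mathsf v)+F(\mathsf a^+)-F(\mathsf a)-F(\mathsf a^+,\mathsf v).$$

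*Proof.* For $\mathsf s=(s,\ell)$ put $U_{\mathsf s}=\mathbf 1[\tau_s>\ell]$. The two integrands are

$$U_{\mathsf a}(1-U_{\mathsf v})(1-U_{\mathsf u})\qquad\text{and}\qquad(U_{\mathsf a}-U_{\mathsf a^+})(1-U_{\mathsf v}).$$

By (2), the integral of $\prod_{\mathsf s\in\sigma}U_{\mathsf s}$ is the mass of $\mu$ minus $F(\sigma)$. Expand both products. The mass cancels in each. ∎

**Convex Optimization.** The matrix $G$ is positive semidefinite, but its estimate may not be. We replace the estimate by a nearby positive semidefinite matrix, found by semidefinite programming. The regression is then a convex quadratic program.

---

**Algorithm 1** StaggeredLearner

INPUT: $\{(\sigma_i,N_i)\}_{i=1}^m$, $\kappa$, $\epsilon$, $\delta$.

Set $J=\lceil(10n\kappa/\epsilon)^2\rceil$, $\zeta=1/(10J)$, $\eta=\zeta/(4J)$ and $\xi=\eta/(6\kappa)$.

1. For each schedule $\sigma$ with one to three sources and leads in $\{0,1/J,\dots,1\}$, collect the cascades with the same sources and leads within $\xi$ of those of $\sigma$. Let $\widehat F(\sigma)$ be the median-of-means estimate from their values $N_i/n$.
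2. For each $a$, compute $\widehat G$ and $\widehat b$ by substituting $\widehat F$ in Lemma 4. Find $\widetilde G\succeq0$ whose largest entrywise distance from $\widehat G$ is within $\zeta$ of the least possible.
3. For each $a$, find $\widehat\alpha\in\Omega$ minimizing $\alpha^\top\widetilde G\alpha-2\widehat b^\top\alpha$ to within $\kappa^2/J$. Let $\widehat g_{av}$ be its partial sums.

OUTPUT: weights $\widehat\omega_x=n\widehat F(\{(x,0)\})$ clipped to $[0,1]$, and independent delays in $\{1/J,\dots,1,\infty\}$ with

$$\Pr[\widehat D_{av}>i/J]=\exp\Big(-\frac1J\sum_{i'\le i}\widehat g_{av}(i')\Big).$$

---

**Sample Strategy.** The learned network supplies the feature distribution that [1] has to assume. Draw $W$ uniform targets $x_w$. For each, draw delays from the learned network and compute the distances $\tau^w$ to $x_w$. This gives the explicit time-varying coverage function

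$$\widetilde f(S,t)=\frac nW\sum_{w=1}^W\widehat\omega_{x_w}\mathbf 1\Big[\min_{s\in S}\tau^w_s\le t\Big].\tag{7}$$

## 6 Sample Complexity

This section states the guarantees, and Appendix B contains their proofs. The main concern is that small errors in the hazards might compound along a cascade. The next lemma shows that they only add. Moreover, they are measured under the true law, which is the law that appears in (6).

**Lemma 5.** *Let $\Delta_x$ be the total variation distance between the laws of $X$ in the true and learned networks, with target $x$. Write $\widehat L_{aj}$ for the fitted predictor. Then*

$$\Delta_x\le\frac{n\kappa^2}J+\mathbb E_{Q_x}\sum_{a,j}\big|\widehat L_{aj}-\lambda_{aj}\big|.$$

Least squares bounds the right side without any lower bound on the eigenvalues of $G$. Total variation then controls all schedules at once. Let $\widehat P_x$ denote the probability in (1) for the learned network.

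**Theorem 6.** *Assume (3), (B1) and (B2), and let $\epsilon,\delta\in(0,1/2)$. Given*

$$m=O\!\left(\frac{\kappa^3}{\gamma}\Big(\frac{n\kappa}\epsilon\Big)^{20}\log\frac{n\kappa}{\epsilon\delta}\right)$$

*cascades, Algorithm 1 runs in time polynomial in $m$. With probability at least $1-\delta$, every schedule $\sigma$, with any number of sources, satisfies*

$$\frac1n\sum_x\big|\widehat\omega_x\widehat P_x(\sigma)-\omega_xP_x(\sigma)\big|\le\epsilon.\tag{8}$$

*If the learner may instead fix the schedules in advance, $\widetilde O\big(n^2(n\kappa/\epsilon)^{10}\big)$ cascades with at most three sources each give the same guarantee.*

The absolute value in (8) is inside the sum, so the theorem recovers the contribution of each node as well as the total. We have not optimized the exponents, and these bounds are not practical.

**Corollary 7.** *Assume (3), (B1), (B2) and unit weights. With samples and time polynomial in $n,\kappa,1/\gamma,1/\epsilon$ and $\log(1/\delta)$, one can compute $\widetilde f$ such that, with probability at least $1-\delta$,*

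$$(1-\epsilon)f(S,t)\le\widetilde f(S,t)\le(1+\epsilon)f(S,t)\qquad\text{for all }S\subseteq V,\ t\in[0,T].$$

*On the same event, for every budget $k$ and deadline $t\le T$, greedy maximization of $\widetilde f(\cdot,t)$ returns a set with influence at least $(1-1/e-\epsilon)\max_{|S|\le k}f(S,t)$.*

## 7 Simultaneous Sources

In the hard instances of [4], the covered elements cannot be chosen as sources. One might therefore suspect that Corollary 7 holds simply because every node can be a source. The next theorem, proved in Appendix C, shows that the start times are essential.

**Theorem 8.** *For every integer $c\ge1$ there is a budget $k$ such that the following holds for infinitely many $n$. Suppose an algorithm chooses at most $n^c$ source sets, of any sizes and possibly at random, before seeing any data. All sources start at time zero. The algorithm sees the anonymous time of every infection up to $T=3$ and outputs a set $\widehat S$ of at most $k$ nodes. Then some $n$-node network with unit weights, satisfying (B1) with $\Lambda=3n^2$, has*

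$$\mathbb E f(\widehat S,T)\le\frac1c\max_{|S|\le k}f(S,T).$$

The bound holds regardless of running time. Corollary 7 applies to the same networks, with a polynomial whose degree does not depend on $c$.

## 8 Conclusions

Under (B1) and (B2), anonymous counts from at most three staggered sources suffice to learn the influence of all source sets in polynomial time, throughout the observation window. Simultaneous non-adaptive sources do not suffice even for constant-factor maximization.

Our proof needs independent delays without atoms, and it needs every node to be a possible source. We do not know whether two sources suffice, or whether the result extends to synchronous discrete-time cascades, where the regression is no longer linear.

## A Approximation Error

*Proof of Lemma 3(a).* Let $t=(j-1)/J$ and condition on $\mathcal H_t$. Call $u\notin A_t$ *direct* if $D_{uv}+\tau_v\le t+1/J$ for some $v\in A_t$. By Lemma 1, nodes are direct independently, with probabilities $1-e^{-\lambda_{uj}}\le\kappa/J$. Every direct node joins in step $j$.

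Suppose some node joins without being direct. On a shortest path from it to the target, the last node $u$ outside $A_t$ is direct. Its predecessor $a$ on the path satisfies $t<\tau_u<\tau_a\le t+1/J$. Hence $a\notin A_t$ and $D_{au}\le1/J$.

For fixed $a,u\notin A_t$, Lemma 1 says that $D_{au}$ has its original law and is independent of whether $u$ is direct. So the joining nodes differ from the direct nodes with probability at most

$$\sum_{a,u}\frac{\sup h_{au}}J\cdot\frac\kappa J\le\frac{n\kappa^2}{J^2}.\qquad∎$$

*Proof of Lemma 3(b).* Choose $\alpha^*$ with partial sums $h_{av}(i/J)$. Then $\alpha^*\in\Omega$ by (B1).

Consider the term of (4) for $v$, and put $i=j-X_v$. The argument $s-\tau_v$ lies in the interval $[(i-1)/J,(i+1)/J]\cap[0,1]$. This term therefore differs from the corresponding term of (5) by at most $1/J$ times the variation of $h_{av}$ on that interval.

For fixed $v$, different $j$ give different $i$, so these variations sum to at most $2\operatorname{var}h_{av}$. Thus

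$$\sum_j|L_{aj}(\alpha^*)-\lambda_{aj}|\le2\kappa/J.$$

Both $L_{aj}(\alpha^*)$ and $\lambda_{aj}$ lie in $[0,\kappa/J]$, so the sum of squares is at most $2\kappa^2/J^2$. ∎

## B Sample Complexity

### B.1 Estimating the Loss

We show that, with probability at least $1-\delta$, for all nodes,

$$\|\widehat G-G\|_{\max}\le\zeta,\qquad\|\widehat b-b\|_\infty\le\zeta,\qquad|\widehat\omega_x-\omega_x|\le n\eta.\tag{9}$$

We use the standard median-of-means bound: a mean can be estimated within $\eta$, with failure probability $\delta'$, from $O(\eta^{-2}\log(1/\delta'))$ i.i.d. samples of bounded variance.

Step 1 considers at most $(n(J+1))^3$ schedules. Fix one, $\sigma$. By (B2), a cascade is collected for $\sigma$ with probability at least $\gamma\xi^3$. Given that it is collected, $N_i/n$ has variance at most $2$. By Lemma 2, its mean is within $3\kappa\xi=\eta/2$ of $F(\sigma)$.

Take $K=O(\eta^{-2}\log(nJ/\delta))$. If $m\ge2K/(\gamma\xi^3)$, a Chernoff bound shows that at least $K$ cascades are collected, except with probability $e^{-K/4}$. A union bound gives $|\widehat F-F|\le\eta$ on all these schedules. The required sample size is

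$$m=O\big(\gamma^{-1}\kappa^3J^{10}\log(nJ/\delta)\big),$$

as stated in Theorem 6. By Lemma 4, the entries of $\widehat G$ have error at most $4\eta$, and those of $\widehat b$ at most $4J\eta=\zeta$. Since delays are positive, $F(\{(x,0)\})=\omega_x/n$. This proves (9).

If the schedules can be fixed in advance, estimate the entries directly. By Lemma 4, an entry of $G$ or of $b/J$ is the mean, over a uniform $j$, of a signed sum of four values of $F$. Four cascades give an unbiased estimate with bounded variance. Hence:

- each of the at most $n^3J^2$ matrix entries needs $\widetilde O(J^2)$ cascades;
- each of the at most $n^2J$ vector entries needs $\widetilde O(J^4)$;
- each of the $n$ weights needs $\widetilde O(J^4)$.

As $J\ge n$, the total is $\widetilde O(n^2J^5)$.

### B.2 Bounding the Prediction Error

Assume (9) and fix $a$. Since $G\succeq0$, Step 2 gives $\|\widetilde G-\widehat G\|_{\max}\le2\zeta$, and so $\|\widetilde G-G\|_{\max}\le3\zeta$. On $\Omega$, the objective of Step 3 therefore differs from $\mathcal L_a$ by at most $3\zeta\kappa^2+2\zeta\kappa\le\kappa^2/(2J)$. It follows that

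$$\mathcal L_a(\widehat\alpha)\le\mathcal L_a(\alpha^*)+2\kappa^2/J.\tag{10}$$

Write $\|z\|^2=\int\sum_jz_j^2\,d\mu$ and $p_{aj}=\mathbb E[y_{aj}\mid\mathcal H_{(j-1)/J}]$. The predictor $L_{aj}$ is determined by this history, so (6) becomes

$$\mathcal L_a(\alpha)=J\big(\|L_a(\alpha)-p_a\|^2-\|p_a\|^2\big).\tag{11}$$

Lemma 3(a) gives $|p_{aj}-\lambda_{aj}|\le n\kappa^2/J^2+\lambda_{aj}^2/2\le2n\kappa^2/J^2$. Since $\sqrt J\ge2n\kappa$, we get $\|p_a-\lambda_a\|\le\kappa/J$. With Lemma 3(b), this yields $\|L_a(\alpha^*)-p_a\|\le(1+\sqrt2)\kappa/J$. By (10) and (11),

$$\|\widehat L_a-p_a\|^2\le\big((1+\sqrt2)^2+2\big)\frac{\kappa^2}{J^2}\le\frac{9\kappa^2}{J^2}.$$

Thus $\|\widehat L_a-\lambda_a\|\le4\kappa/J$. Since $\mu$ has mass at most one, Cauchy–Schwarz gives

$$\int\sum_j|\widehat L_{aj}-\lambda_{aj}|\,d\mu\le\frac{4\kappa}{\sqrt J}.\tag{12}$$

### B.3 From Prediction Error to Influence

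*Proof of Lemma 5.* Apply Lemma 1 to the learned network. Its delays are at least $1/J$, so a node can join only through a node that joined in an earlier step. By (5), given the past, nodes join in step $j$ independently with probabilities $1-e^{-\widehat L_{aj}}$. This formula defines a transition law for every past.

Couple the two discrete processes optimally at each step, for as long as they agree. Then $\Delta_x$ is at most the sum over $j$ of the expected total variation distance between their transition laws, with the past drawn from the true process.

The true transition law given the rounded past is an average of transition laws given $\mathcal H_{(j-1)/J}$. By convexity, it suffices to bound the distance given this finer history. By Lemma 3(a), that distance is at most

$$\frac{n\kappa^2}{J^2}+\sum_a\big|e^{-\lambda_{aj}}-e^{-\widehat L_{aj}}\big|\le\frac{n\kappa^2}{J^2}+\sum_a|\lambda_{aj}-\widehat L_{aj}|.$$

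Summing over $j$ proves the lemma. ∎

*Proof of Theorem 6.* Lemma 5 and (12) give

$$\frac1n\sum_x\omega_x\Delta_x\le\frac{n\kappa^2}J+\frac{4n\kappa}{\sqrt J}.$$

Take any schedule and round its leads down to multiples of $1/J$. This leaves $\widehat P_x$ unchanged and, by Lemma 2, changes $P_x$ by at most $n\kappa/J$. For the rounded schedule, the event in (1) is determined by $X$, so its probabilities in the two networks differ by at most $\Delta_x$. Adding the error in the weights from (9), the left side of (8) is at most

$$\frac{n\kappa}J+\frac{n\kappa^2}J+\frac{4n\kappa}{\sqrt J}+n\eta\le\epsilon.$$

The algorithm solves $n$ semidefinite programs and $n$ convex quadratic programs. Each has size polynomial in $nJ$ and is solved to inverse polynomial accuracy. ∎

*Proof of Corollary 7.* Apply Theorem 6 with accuracy $\epsilon'=\epsilon/(4n)$ and failure probability $\delta/2$. In (7), only the $2^n(J+1)$ pairs $(S,t)$ with $t$ on the grid matter. Take $W=O(\epsilon'^{-2}(n+\log(J/\delta)))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the function $\widetilde f$ is everywhere within $\epsilon'n$ of the influence in the learned network.

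Hence $|\widetilde f-f|\le\epsilon/2$ everywhere. With unit weights, $f(S,t)\ge1$ for nonempty $S$, which gives the relative bound.

Greedy selection attains a $1-1/e$ fraction of the maximum of a coverage function under a cardinality constraint [15]. Applied to $\widetilde f$, it returns a set whose true influence is at least $(1-1/e)\mathrm{OPT}-\epsilon$. Finally, $\mathrm{OPT}\ge1$. ∎

## C Lower Bound

We prove Theorem 8. All constants below depend only on $c$.

**Two matching blocks.** By invertibility of the Vandermonde matrix, there are rationals $z_1,\dots,z_{2c}$ with

$$\sum_jz_j\Big(\frac j{2c}\Big)^i=\mathbf 1[i=1]\qquad(1\le i\le2c).$$

Put $Z=\lceil\sum_j|z_j|\rceil$, $r=4c$ and $k=r^2Z$. Let $\pi_j$ be the law of a random subset of $[k]$ containing each element independently with probability $j/(2c)$. Writing $\delta_R$ for the unit mass at $R$, define

$$\nu^+=\sum_{s\in[k]}\delta_{\{s\}}+\sum_{z_j<0}|z_j|\pi_j,\qquad\nu^-=\sum_{z_j>0}z_j\pi_j .$$

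Add mass at the empty set so that both measures have total mass $k+Z$.

For every $A$ with $|A|\le2c$, the two measures give the same mass to $\{R:R\supseteq A\}$. By inclusion–exclusion, $R\cap A$ has the same distribution under both.

**The network.** There are $r$ blocks $I_1,\dots,I_r$ of $k$ *items*, and one block $I_*$ is special. The other nodes form $M=r^2(k+Z)$ *groups*. Let $q$ be a large multiple of all denominators in $\nu^\pm$.

For each block, each group contains $q(k+Z)$ nodes labelled by subsets of that block. The label $R$ occurs $q\nu^+(R)$ times if the block is special, and $q\nu^-(R)$ times otherwise. Thus $n=rk+Mqr(k+Z)$. There are two kinds of edges.

- An item has an edge to each node whose label contains it, with hazard $n$ on $(2,3]$ and zero elsewhere.
- Every ordered pair within a group is an edge, with hazard $n$ on $(3/2,2]$ and zero elsewhere.

Assumption (B1) holds with $\Lambda=3n^2$. A group without a source has no infection before time $2$, so its internal edges have no effect by time $3$.

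Seeding $I_*$ reaches each node with a singleton label in that block with probability $1-e^{-n}$. Hence

$$\max_{|S|\le k}f(S,3)\ge(1-e^{-n})Mqk.\tag{13}$$

Now take any $S$ with $|S|\le k$. The groups containing a source have at most $kqr(k+Z)=Mqk/r$ nodes in total. In every other group, the measures $\pi_j$ account for at most $qrZ=qk/r$ nodes. The remaining singleton labels account for at most $q|S\cap I_*|$ reached nodes. Therefore

$$f(S,3)\le k+Mq\big(|S\cap I_*|+2k/r\big).\tag{14}$$

**What the cascades reveal.** Choose the special block uniformly, and independently name the nodes by a uniform permutation. Call a source set *safe* if it contains at most $2c$ items or meets every group.

For a safe set, the law of the observed process depends on the special block by at most $O(ne^{-n/2})$ in total variation. To see this, note that items have no incoming edges, so the groups evol independently.

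- A group containing a source is entirely infected through internal edges by time $2$, except with probability at most its size times $e^{-n/2}$. Item edges then have no effect, and the internal edges do not depend on the special block.
- In a group without a source, a node labelled $R$ is infected with hazard $n|R\cap S|$ on $(2,3]$, independently of the others. In this case $S$ has at most $2c$ items. By the matching property, the multiset of values $|R\cap S|$ in the group does not depend on the special block.

Fix a set of $s$ names. If $s\le\sqrt n$, it contains more than $2c$ items with probability at most

$$(rk)^{2c+1}(s/n)^{2c+1}=O(n^{-c-1/2}).$$

If $s>\sqrt n$, it misses some group with probability at most $Me^{-\sqrt n/(2M)}$, because each group has at least $n/(2M)$ nodes.

The source sets are chosen before any data are seen, so all of them are safe with probability $1-o(1)$ as $q\to\infty$. Up to total variation $o(1)$, the output $\widehat S$ is then independent of the special block, given the names. Hence $\mathbb E|\widehat S\cap I_*|\le k/r+o(1)$, and (14) gives

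$$\mathbb Ef(\widehat S,3)\le\big(3/r+o(1)\big)Mqk.$$

Some fixed choice of block and names satisfies the same bound. Since $3/r<1/c$, comparison with (13) proves the theorem for all large $q$. ∎
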